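# On Scheduling with Piecewise Linear Costs over an Arbitrary Horizon: An $O^*(2.88^n)$ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the non-preemptive scheduling of $n$ jobs at integer times, where each job has a time window and its own piecewise linear cost function. Dynamic programming over time points takes $O^*(2^n)$ steps per unit of the horizon. Indexing by intervals removes the dependence on the horizon but raises the base to 3, and fast min-plus products have recently lowered this to 2.9987. We give a deterministic algorithm that runs in time $2.88^n$ times a polynomial in the binary length of the input. It needs neither monotone nor convex costs, and it works on any number of unrelated machines. It rests on a structural bound: if each cost function has at most $m$ pieces, then the optimal cost of $k$ consecutive jobs, as a function of their starting time, has at most $m^2 4^{k+o(k)}$ pieces. We also show that a base below 2 would contradict the Set Cover Conjecture.

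**Keywords:** Scheduling, Exact Exponential Algorithm, Piecewise Linear Cost, Earliness, Tardiness

## 1 Introduction

Baptiste and Sadykov [2] studied the single machine problem with release dates, deadlines and a piecewise linear cost for each job. They replaced the time points of the time-indexed formulation by the intervals on which all costs are linear, and obtained a MIP whose size does not depend on the horizon $T$. We ask what the same replacement costs in running time. Time points give an $O^*(2^nT)$ algorithm. Intervals give an $O^*(3^n)$ algorithm (Section 3), which uses only the locations of the breakpoints. Can the linearity between the breakpoints be used to do substantially better?

We first fix the notation, allowing several machines. A function $f:\mathbb Z\to\mathbb Z\cup\{+\infty\}$ has *at most $k$ pieces* if the set where it is finite is a union of at most $k$ disjoint intervals of integers, on each of which $f$ is affine. An instance consists of a set $N$ of $n$ jobs, a list of machines and a horizon $T$. For each machine $i$ and job $j$ we are given

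- a positive integer processing time $p_{ij}$;
- a cost function $F_{ij}$, as a list of at most $m$ pieces contained in $[p_{ij},T]$.

A schedule assigns to each job $j$ a machine $i(j)$ and an integer completion time $C_j$, so that jobs on the same machine do not overlap. Idle time is allowed. The goal is to minimize $\sum_j F_{i(j)j}(C_j)$. Infinite values model release dates, deadlines and unavailability periods. Numbers are written in binary, $L$ is the length of the input, and $O^*$ hides factors polynomial in $L$.

**Theorem 1** *An optimal schedule can be found deterministically in time $O^*(2.88^n)$.*

The theorem covers the problem of [2] with integer times. It also covers $1\mid r_j\mid\sum w_jC_j$, $P\mid\mid\sum w_jT_j$ and $R\mid r_j\mid\sum\alpha_jE_j+\beta_jT_j$ with integer data.

The bottleneck of the $3^n$ algorithm is a schedule made of three independent parts with $n/3$ jobs each. We cut one of these parts at a point where no breakpoint is available. The jobs after the cut must then be handled for all starting times at once. This leads to a second question about the cost functions of [2]: how many pieces does the optimal cost of a set of consecutive jobs have?

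Earlier work is discussed in Section 2, and the structure of optimal schedules in Section 3. The number of pieces is bounded in Section 4. Theorem 1 is proved in Section 5, and the conditional lower bound in Section 6.

## 2 Literature Review

### 2.1 Specific Problems

On one machine without idle time, the recursion of Held and Karp [11] minimizes any sum of completion costs in time $O^*(2^n)$. It works because the set of jobs already scheduled determines the current time. Release dates, earliness costs and parallel machines all destroy this property. Lenté et al. [14] gave $O^*(3^n)$ algorithms for a wide range of costs on identical machines. See [17, 18] for surveys.

Dhar et al. [6] recently solved $P\mid\mid\sum w_jC_j$ in time $O(2.755^n)$ and $P\mid\mid\sum w_jU_j$ in time $O^*(2^n)$. Theorem 1 does not improve on these two bounds. Their algorithm for $\sum w_jC_j$ combines a recursion on the machine with the fewest jobs, meet-in-the-middle and linear programming queries. We use balancing and meet-in-the-middle in a similar spirit. Their queries, however, rely on Smith's rule, which fixes the job order in advance. They ask whether $3^n$ can also be improved for $P\mid\mid\sum w_jT_j$ and $P\mid\mid\sum T_j$.

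### 2.2 Generic Methods

The $3^n$ algorithms consist of polynomially many min-sum subset convolutions. Such a convolution takes time $O^*(2^nW)$ when the values are integers bounded by $W$ [3], which does not help for large numbers. Stoian [16], using the min-plus product algorithm of Alman and Vassilevska Williams [1], computes it in expected time $O^*(2.9987^n)$ and in deterministic time $O^*(2.9997^n)$. This already brings the base slightly below 3 for our problem, and so for the question of [6]. To our knowledge these are the best previous bounds with polynomial dependence on $L$. Our algorithm does not use matrix multiplication.

Shifting blocks of jobs to breakpoints and propagating piecewise linear functions are standard tools for timing a fixed sequence [8, 15]. The halving argument of Section 4 is the one that Gusfield [9] used for parametric shortest paths; see [7] for time-dependent shortest paths. The general bounds of these papers, applied to the graph of the subsets of $k$ jobs, are superexponential in $k$. We get a single exponential because this graph shrinks at each halving.

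## 3 Basic Results

Let $E$ consist of $0$, $T$ and the endpoints of all pieces of all $F_{ij}$. It plays the role of the linear partition of [2]. We assume that some schedule has finite cost; otherwise the algorithm will return $+\infty$. A *run* is a sequence of jobs processed on one machine without idle time. A *block* is a maximal run.

**Claim 1** *There is an optimal schedule in which every block contains a job that completes at a time in $E$.*

**Proof:** Among the optimal schedules, take one that minimizes $\sum_j C_j$. Suppose that some block has no such job. Every completion time in this block is interior to a piece, so the block can be moved by one unit in either direction. The two changes of cost are opposite, and neither is negative. Both are therefore zero, and the move to the left contradicts the choice of the schedule. $\square$

We fix such a schedule $\pi^*$.

**Definition 1** *A window is a triple $J=(i,a,b)$, where $i$ is a machine and $a<b$ belong to $E$. It is elementary if $a$ and $b$ are consecutive in $E$. A time $e\in E$ is free on machine $i$ if no job of $\pi^*$ on this machine starts before $e$ and completes after $e$. A segment is a window between two consecutive free times.*

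Every job of $\pi^*$ lies in exactly one segment. The canonical schedules of [2] have one idle period per interval. The next claim is the analogue for segments.

**Claim 2** *The jobs of a segment $(i,a,b)$ form a forward run, which starts at $a$, and a backward run, which ends at $b$. Either run may be empty.*

**Proof:** Otherwise some block starts after $a$ and ends before $b$. By Claim 1, one of its jobs completes at a time $e\in E$. This time is free and $a<e<b$, a contradiction. $\square$

For $X\subseteq N$, put $p_i(X)=\sum_{j\in X}p_{ij}$. Let $c_i(X,t)$ be the minimum cost of processing $X$, in any order, as a run that starts at time $t$ on machine $i$. We set $c_i(\emptyset,t)=0$. For $J=(i,a,b)$, let

$$\overrightarrow{c}_J(X)=c_i(X,a),\qquad \overleftarrow{c}_J(Z)=c_i(Z,\,b-p_i(Z)).$$

Both tables are computed in time $O^*(2^n)$ by the recursion of [11], branching on the last and on the first job respectively. We define

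$$K_J(M)=\min_{X\subseteq M}\big\{\overrightarrow{c}_J(X)+\overleftarrow{c}_J(M\setminus X)\big\}\quad\text{if } p_i(M)\le b-a,$$

and $K_J(M)=+\infty$ otherwise.

We list the elementary windows machine by machine, and from left to right on each machine. A *region* $\Omega$ is a set of elementary windows. Let $G_\Omega(S)$ be the minimum of $\sum_J K_J(S_J)$ over all families of non-overlapping windows $J$ contained in $\Omega$ and all partitions of $S$ into sets $S_J$. Each finite value $G_\Omega(S)$ is the cost of a schedule of $S$ inside $\Omega$.

**Claim 3** *For a given region $\Omega$, the values $G_\Omega(S)$ with $|S|\le n/2$ can be computed in time $O^*(2^{3n/2})$.*

**Proof:** Let $G^l$ be the same table restricted to the first $l$ elementary windows. Then $G^0(\emptyset)=0$, and $G^0(S)=+\infty$ for $S\ne\emptyset$. For $l\ge1$,

$$G^l(S)=\min\Big\{G^{l-1}(S),\ \min_{J,\ M\subseteq S}\big(G^{l'}(S\setminus M)+K_J(M)\big)\Big\},$$

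where $J$ ranges over the windows in $\Omega$ made of the elementary windows $l'+1,\dots,l$ for some $l'<l$. This recursion and the definition of $K_J$ both enumerate a set of at most $n/2$ jobs and one of its subsets. There are at most $2^n2^{n/2}$ such pairs. $\square$

Without the restriction on $|S|$, and with all elementary windows in $\Omega$, the recursion solves the problem in time $O^*(3^n)$. We use it when $n<40$, and assume $n\ge40$ from now on.

## 4 The cost function of a run

In this section the machine is fixed and we drop its index. Translating a function does not change its number of pieces. A sum of functions has at most as many pieces as its terms together.

For minima we use a classical result. The lower envelope of $K\ge2$ line segments has $O(K\log K)$ pieces, and in fact fewer [10]. It can be computed with $O(K\log K)$ arithmetic operations [12]. To apply this to our functions, replace a piece on the integers of $[l,l']$ by the line segment over $[l-\frac13,l'+\frac13]$, and restrict the envelope to the integers. Every affine function that arises below is a sum of at most $n$ translated input pieces and a constant of polynomial length. All numbers therefore have length polynomial in $L$.

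**Proposition 1** *Let $|X|=k\ge2$. The function $c(X,\cdot)$ has at most $m^2\,4^k\,2^{O(\log^2k)}$ pieces. It can be computed from the functions of the proper subsets of $X$ in time $4^k2^{O(\log^2k)}L^{O(1)}$.*

**Proof:** Let $\nu(k)$ be the largest number of pieces for a set of at most $k$ jobs, so that $\nu(1)\le m$. The function $c(X,\cdot)$ is a minimum of $k!$ functions, one per order, and each has at most $km$ pieces. This gives the rough bound $\log\nu(k)=O(k\log(km))$.

Splitting the run after $\lfloor k/2\rfloor$ jobs gives

$$c(X,t)=\min_{Y\subseteq X,\ |Y|=\lfloor k/2\rfloor}\big\{c(Y,t)+c(X\setminus Y,\ t+p(Y))\big\}.\tag{1}$$

There are at most $2^k$ terms, each with at most $2\nu(\lceil k/2\rceil)$ pieces. By the envelope bound and the rough bound, there is an absolute constant $\gamma$ such that

$$\nu(k)\le\gamma\,k\ln(km)\,2^k\,\nu(\lceil k/2\rceil).$$

We apply this inequality $d=\lceil\log_2k\rceil$ times. The arguments $\lceil k/2^l\rceil$, $0\le l<d$, add up to at most $2k+d$. Hence

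$$\nu(k)\le m\,4^k\big(2\gamma k\ln(km)\big)^d .$$

Since $\xi^d\le d!\,e^\xi$ for $\xi\ge0$, we have $(\ln km)^d\le d!\,km$, and the bound follows. The same estimate bounds the number of pieces that enter (1), which gives the running time. $\square$

An exponential number of pieces cannot be avoided.

**Example:** Take $p_j=3\cdot2^{j-1}$ for $j\in X=\{1,\dots,k\}$, and put $P=p(X)$ and $T=2P$. Let job $j$ cost $0$ if it completes by time $P$, and $p_j$ otherwise. The subset sums are the multiples of 3 up to $P$, so $c(X,t)=3\lceil t/3\rceil$ for $1\le t\le P$. This staircase has $2^k-1$ steps of three points each. No piece contains the midpoints of two steps. Thus at least $2^k-1$ pieces are needed, although $m=2$. ♠

## 5 The algorithm

### 5.1 Reduction to three parts

**Definition 2** *A three-part problem is given by a window $J=(i,a,b)$, two tables $A,B:2^N\to\mathbb Z\cup\{+\infty\}$ with entries of polynomial length, and non-negative integers $u,x,z,v$ such that*

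$$u+x+z+v=n,\qquad v\ge u,\qquad v\ge x+z.\tag{2}$$

*It asks for the minimum of*

$$A(U)+\overrightarrow{c}_J(X)+\overleftarrow{c}_J(Z)+B(V)\tag{3}$$

*over the partitions $(U,X,Z,V)$ of $N$ with sizes $(u,x,z,v)$ and $p_i(X\cup Z)\le b-a$.*

We call $X\cup Z$ the *middle part*.

**Proposition 2** *In time $O^*(2^{3n/2})$ one can construct polynomially many three-part problems whose smallest value is the optimal cost.*

**Proof:** We set $G_\Omega(S)=+\infty$ for $|S|>n/2$, so Claim 3 applies to all the tables $G_\Omega$ below. We construct two families of problems. In each of them we try all sizes that satisfy (2), and both ways of naming the two tables $A$ and $B$.

*Family 1.* Choose two non-overlapping windows $J_0$ and $J$. Let $\Omega_1$ consist of $J_0$ and all elementary windows listed before $J$. Let $\Omega_2$ consist of the elementary windows listed after $J$ that are not in $J_0$. The two tables are $G_{\Omega_1}$ and $G_{\Omega_2}$.

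*Family 2.* Choose a window $J=(i,a,b)$, and let $\Omega$ consist of all elementary windows outside $J$. Put

$$G'(S)=\begin{cases}G_\Omega(S),& p_i(N\setminus S)\le b-a,\\ +\infty,&\text{otherwise.}\end{cases}$$

Either $z=0$ and the tables are $G'$ and $\overleftarrow{c}_J$, or $x=0$ and the tables are $G'$ and $\overrightarrow{c}_J$.

Every finite value of (3) is the cost of a schedule. In Family 1, the three parts use non-overlapping regions. In Family 2, the condition in $G'$ ensures that the two runs in $J$ do not overlap.

It remains to find a problem whose value is at most the cost of $\pi^*$. Let $J_0$ be a segment with the largest number of jobs, and let $Q$ be its job set. There are two cases.

1. Let $|Q|\le n/2$. Starting from $Q$, add the jobs of the other segments in the listed order. Let $J$ be the segment that first takes the total above $n/2$. In $\pi^*$, each of $\Omega_1$ and $\Omega_2$ contains at most $n/2$ jobs. Moreover, $\Omega_1$ contains $Q$, so it has at least as many jobs as $J$. Let $V$ be the larger of the job sets of $\Omega_1$ and $\Omega_2$, let $U$ be the other one, and let $X,Z$ be the runs of $J$. This is a solution of a problem in Family 1.

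2. Let $|Q|>n/2$. Take $J=J_0$, and let the middle part be the run of $J_0$ with fewer jobs. Let $V$ be the larger of the other run and $N\setminus Q$, and let $U$ be the remaining set. As $|N\setminus Q|<n/2$ and $p_i(Q)\le b-a$, this is a solution of a problem in Family 2.

In both cases (2) holds. By Claim 2, the value (3) is at most the cost of $\pi^*$. $\square$

### 5.2 Cutting the middle part

We now fix a three-part problem and drop the index $i$. Put $s=x+z$. By (2), $s\le n/2$.

**Unbalanced problems.** Suppose that $u\le0.2n$ or $v\ge0.475n$. For each set $M$ of size $s$, we find its best split into $X$ and $Z$. This takes time $O^*(2^{3n/2})$ in total. We then enumerate all triples $(U,M,V)$.

**Balanced problems.** Suppose now that $u>0.2n$ and $v<0.475n$. Replacing $F_j(C)$ by $F_j(T-C+p_j)$ and $(a,b)$ by $(T-b,T-a)$ reverses time. This exchanges the two runs and preserves the numbers of pieces. We may therefore assume $x\ge z$. Since $s\le v$, we have $s\le(n-u)/2<0.4n$, and so

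$$z<0.2n.\tag{4}$$

We use the parameters

$$r_0=\lceil0.475n\rceil,\qquad q_0=\lceil0.118n\rceil,\qquad y_0=\lceil0.093n\rceil,\qquad q=\min\{q_0,\ r_0-v\}.$$

As $v<r_0\le n/2$ and $u\le v$, we have $s\ge n-2v\ge r_0-v\ge q>0$.

We cut the forward run into three consecutive sets $H,Y_1,Y_2$. Their sizes $h,y_1,y_2$ are defined by

$$y=\max\{q-z,0\},\qquad y_1=\min\{y,y_0\},\qquad y_2=y-y_1,\qquad h=x-y.$$

Note that $h\ge0$ because $q\le s$. The sets $U$ and $H$ will be enumerated together. The number of the remaining jobs is

$$r=n-u-h=v+\max\{q,z\}.$$

These jobs are described by three families of functions of time:

$$\Gamma_0(R,t)=\min\big\{\overleftarrow{c}_J(Z)+B(R\setminus Z):\ Z\subseteq R,\ |Z|=z,\ 0\le t\le b-p(Z)\big\},\tag{5}$$

$$\Gamma_1(R,t)=\min_{Y\subseteq R,\ |Y|=y_2}\big\{c(Y,t)+\Gamma_0(R\setminus Y,\ t+p(Y))\big\},\tag{6}$$

$$\Gamma_2(R,t)=\min_{Y\subseteq R,\ |Y|=y_1}\big\{c(Y,t)+\Gamma_1(R\setminus Y,\ t+p(Y))\big\}.\tag{7}$$

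They are defined for $|R|=v+z$, $|R|=r-y_1$ and $|R|=r$, respectively. Two cuts are used because a single cut, with $4^{y}$ pieces per set, gives a larger base.

**Algorithm 1** *Solving a balanced three-part problem*

1. Compute the functions $c(Y,\cdot)$ for all $|Y|\le y_0$, by (1).
2. Compute all functions $\Gamma_0$, then $\Gamma_1$, then $\Gamma_2$, as lower envelopes. Store each as a sorted list of pieces.
3. For all disjoint sets $U,H$ with $|U|=u$ and $|H|=h$, evaluate by binary search
$$A(U)+\overrightarrow{c}_J(H)+\Gamma_2\big(N\setminus(U\cup H),\ a+p(H)\big).\tag{8}$$
4. Return the smallest value of (8).

Step 1 provides all the functions needed in Step 2, since $y_1\le y_0$ and $y_2\le q_0-y_0\le y_0$.

**Proposition 3** *Algorithm 1 returns the value of the three-part problem.*

**Proof:** Substitute (5)–(7) into (8). The returned value is the minimum of

$$A(U)+c(H,a)+c\big(Y_1,a+p(H)\big)+c\big(Y_2,a+p(H\cup Y_1)\big)+\overleftarrow{c}_J(Z)+B(V)$$

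over the partitions $(U,H,Y_1,Y_2,Z,V)$ of the prescribed sizes with $a+p(H\cup Y_1\cup Y_2)\le b-p(Z)$. Put $X=H\cup Y_1\cup Y_2$. The condition becomes $p(X\cup Z)\le b-a$. For a fixed $X$, the minimum of the three terms in $c$ is $c(X,a)$, because every order of $X$ splits into three consecutive parts of these sizes. We obtain (3). $\square$

### 5.3 Running time

For positive numbers $\theta_1,\dots,\theta_l$, the multinomial theorem gives

$$\binom{n}{k_1,\dots,k_l}\le\frac{(\theta_1+\dots+\theta_l)^n}{\theta_1^{k_1}\cdots\theta_l^{k_l}}.\tag{9}$$

**Claim 4** *We have $\binom{n}{k_1,k_2,k_3}\le2.877^n$ in each of the following cases:*

*(a) $k_1\le0.2n$; (b) $k_1\ge0.475n$; (c) $k_1-k_2\ge0.236n$.*

**Proof:** Apply (9) with $\theta=(\frac12,1,1)$, $(1.8,1,1)$ and $(1.44,1/1.44,1)$, respectively. The resulting bases are

$$2.5\cdot2^{0.2}<2.872,\qquad 3.8\cdot1.8^{-0.475}<2.875,\qquad (2.44+1/1.44)\cdot1.44^{-0.236}<2.877.\qquad\square$$

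Next we bound the three quantities

$$D_1=\binom n{r_0}\binom{r_0}{y_0}4^{y_0},\qquad D_2=\binom n{r_0}\binom{r_0}{y_0}\binom{r_0-y_0}{q_0-y_0}4^{q_0-y_0},\qquad D_3=\binom n{r_0}\binom{r_0}{q_0}2^{q_0}.$$

**Claim 5** *Each of $D_1,D_2,D_3$ is $O(2.875^n)$.*

**Proof:** Each product of binomial coefficients is a multinomial coefficient. We apply (9) with the proportions $\theta$ listed below. Rounding in $r_0,q_0,y_0$ changes the bound by a constant factor. The base is the extra factor multiplied by $\prod_l\theta_l^{-\theta_l}$.

| | $\theta$ | extra factor | natural logarithm of the base | base |
|---|---|---|---|---|
| $D_1$ | $(0.525,\ 0.093,\ 0.382)$ | $4^{0.093}$ | $<1.0558$ | $<2.875$ |
| $D_2$ | $(0.525,\ 0.093,\ 0.025,\ 0.357)$ | $4^{0.025}$ | $<1.0538$ | $<2.869$ |
| $D_3$ | $(0.525,\ 0.118,\ 0.357)$ | $2^{0.118}$ | $<1.0400$ | $<2.830$ |

$\square$

**Proposition 4** *Every three-part problem can be solved in time $2.877^n\,2^{O(\log^2n)}L^{O(1)}$.*

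**Proof:** Throughout the proof we omit factors $2^{O(\log^2n)}L^{O(1)}$. These include the logarithmic factors of the envelope computations. For an unbalanced problem, the bound follows from Claim 4(a) or 4(b), together with $2^{3/2}<2.877$. For a balanced problem we examine the steps of Algorithm 1.

*Step 1.* By Proposition 1, this step takes time $\binom n{y_0}4^{y_0}\le D_1$.

*Step 3.* There are $\binom{n}{r,h,u}$ pairs $(U,H)$. If $q=r_0-v$, then $r\ge r_0$ and Claim 4(b) applies. Otherwise $q=q_0$. In that case $r\ge v+q_0$, and $h=s-\max\{q,z\}\le v-q_0$. Hence $r-h\ge0.236n$, and Claim 4(c) applies.

*Step 2.* For one set $R$, at most $\binom{v+z}z$ pieces enter the envelope (5). By Proposition 1, the number of pieces that enter (6) is at most

$$\binom{r-y_1}{y_2}\Big(4^{y_2}+\binom{v+z}z\Big).$$

The number of pieces that enter (7) is therefore at most $\tau_1+\tau_2+\tau_3$, where

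$$\tau_1=\binom r{y_1}4^{y_1},\qquad \tau_2=\binom r{y_1}\binom{r-y_1}{y_2}4^{y_2},\qquad \tau_3=\binom r{y_1}\binom{r-y_1}{y_2}\binom{v+z}z.$$

Every function $\Gamma_0(R,\cdot)$ occurs in some instance of (6), and every function $\Gamma_1(R,\cdot)$ occurs in some instance of (7). So these counts also cover the work spent on (5) and (6), and the whole step takes time $\binom nr(\tau_1+\tau_2+\tau_3)$. There are three cases.

1. Let $z\ge q$. Then $y_1=y_2=0$ and $r=v+z$. The time is $\binom nr\binom rz=\binom n{z,\,v,\,n-r}$, which is bounded by (4) and Claim 4(a).

In the other two cases $z<q$. Then

$$r=v+q\le r_0\le n/2,\qquad y_1+y_2+z=q\le q_0\le r_0/2.$$

By the monotonicity of binomial coefficients, $\binom nr\tau_1\le D_1$.

2. Let $z<q$ and $y_2=0$. Then $\tau_2\le\tau_1$, and
$$\tau_3=\binom r{y_1}\binom{r-y_1}z=\binom rq\binom qz\le\binom{r_0}{q_0}2^{q_0}.$$
Thus $\binom nr\tau_3\le D_3$.

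3. Let $z<q$ and $y_2>0$. Then $y_1=y_0$ and $y_2+z\le q_0-y_0\le(r_0-y_0)/2$. This gives $\binom nr\tau_2\le D_2$. Moreover,
$$\tau_3=\binom r{y_0}\binom{r-y_0}{y_2+z}\binom{y_2+z}z\le\binom{r_0}{y_0}\binom{r_0-y_0}{q_0-y_0}2^{q_0-y_0},$$
so $\binom nr\tau_3\le D_2$ as well.

Claim 5 completes the proof. $\square$

**Proof of Theorem 1:** We solve each problem of Proposition 2 by Proposition 4 and take the smallest value. Since $2.877^n2^{O(\log^2n)}=O(2.88^n)$, the total time is $O^*(2.88^n)$. With every table entry and every piece we store the choice that produced it. An optimal schedule is then recovered by backtracking. $\square$

## 6 A conditional lower bound

The Set Cover Conjecture [5] states that for every $c<2$ there is a $d$ such that Set Cover with $n$ elements and sets of size at most $d$ cannot be solved in time $O^*(c^n)$. It is known to be incompatible with the asymptotic rank conjecture [4], so we state our result as a reduction. For more on the conjecture, see [13].

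**Proposition 5** *Suppose that the problem with one machine and equal processing times can be solved in time $O^*(c^n)$. Then, for every fixed $d$, so can Set Cover with $n$ elements and sets of size at most $d$.*

**Proof:** Close the family under taking non-empty subsets. A cover by at most $k$ sets then exists if and only if a partition into at most $k$ sets exists. Number the sets $0,\dots,\lambda-1$, where $\lambda=n^{O(d)}$, and order the elements of each set. We try the at most $(n+1)^d$ multisets of part sizes $k_1,\dots,k_\ell\le d$ with $\ell\le k$ and $\sum_gk_g=n$.

Each element becomes a job of length $\lambda$. For $1\le g\le\ell$, $1\le l\le k_g$ and $0\le\sigma<\lambda$, job $j$ may complete at time

$$g(d+1)\lambda+l\lambda+\sigma$$

if and only if set number $\sigma$ has size $k_g$ and $j$ is its $l$-th element. The cost of this completion time is $0$, decreased by $\sigma$ if $l=1$ and increased by $\sigma$ if $l=k_g$. All other times have infinite cost. For fixed $d$, the instance has polynomial size.

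Two jobs with the same pair $(g,l)$ would overlap. As there are $n$ pairs, a schedule of finite cost uses each of them exactly once, with some offset $\sigma_{g,l}$. The jobs do not overlap if and only if $\sigma_{g,1}\le\dots\le\sigma_{g,k_g}$ for every $g$. The total cost is $\sum_g(\sigma_{g,k_g}-\sigma_{g,1})\ge0$. It is zero if and only if the offsets are constant within each $g$. A schedule of cost zero therefore exists if and only if the family contains a partition with the chosen sizes. $\square$

## 7 Conclusions

Scheduling with piecewise linear costs and time windows at integer times can be done exactly in time $O^*(2.88^n)$, on unrelated machines and for any horizon. The gain over $3^n$ comes from the linearity between breakpoints, which lets a short run be summarized for all starting times by a singly exponential number of pieces. The result is a worst-case bound. The algorithm needs exponential memory, and we make no claim about its practical performance.

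Under the Set Cover Conjecture, the best possible base lies between 2 and 2.88. One way to lower the upper bound is to improve Proposition 1: the worst-case number of pieces of a run of $k$ jobs is only known to lie between about $2^k$ and $4^k$. Better estimates may hold for convex costs.

Precedence constraints are another direction. Our method does not cover them, because Proposition 2 regroups the segments without regard to their order in time.
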